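# Feature-Occupancy Gradient Ascent via Implicit Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Neu and Okolo for feature-occupancy gradient ascent (FOGAS), an offline reinforcement learning method for discounted linear MDPs. We show that, on every data set, the method competes with all policies in terms of a pessimistic estimate of the return. Together with one least-squares error bound, this gives a short proof of their main theorem. The proof uses neither linear programming duality nor self-normalized concentration, and the only result it imports is Hoeffding's lemma. The algorithm, its tuning, the assumptions and the rate are unchanged, and all constants are explicit. The original statement suppresses the dependence on the feature norm. Our bound is linear in this norm, and we show that no smaller power is possible.

## 1 Introduction

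In offline reinforcement learning (RL), a policy has to be learned from a fixed collection of transitions, so the learner can only hope to match policies that the data cover. In linear MDPs (Jin et al., 2020), a very weak form of coverage suffices: only the *mean* feature vector of the comparator policy needs to be covered (Zanette et al., 2021). Building on Gabbianelli et al. (2024) and Hong and Tewari (2024), Neu and Okolo (2024a) introduced FOGAS. They proved that it attains an error of order $n^{-1/2}$ under this condition in discounted problems, against all comparators at once and without knowing their coverage.

Their analysis passes from a linear program to a three-player game. It identifies the suboptimality with a dynamic duality gap, which it splits into three regrets and an estimation error. The estimation error involves the unprojected feature-occupancy iterates. It is bounded through a self-normalized martingale inequality and covering numbers for policies and value functions, and then balanced against a negative term in one of the regrets.

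We take a shorter route by eliminating these iterates before any probability is used. A single potential function shows that FOGAS competes with every policy in terms of a penalized pessimistic return of the kind proposed by Xie et al. (2021), although the algorithm never computes that quantity. What remains is the error of a ridge regression, which we control by completing a square and taking one union bound. Section 5 compares the two arguments and gives the origins of the ideas we use.

**Notation.** We write $\mathbb B(D)$ for the centered Euclidean ball of radius $D$ in $\mathbb R^d$, and $\|z\|_\Lambda^2=z^{\mathsf T}\Lambda z$. *Hoeffding's lemma* (Hoeffding, 1963) states that $\mathbb E e^{Y-\mathbb EY}\le e^{b^2/2}$ for any random variable with $|Y|\le b$.

## 2 Preliminaries

Consider an MDP with a finite state space, $A$ actions, rewards $r(x,a)\in[0,1]$, transition kernel $p$, discount factor $\gamma\in(0,1)$ and initial state $x_0$. We take $A\ge2$, since otherwise there is only one policy. A stationary policy $\pi$ has a value function $v^\pi$ with values in $[0,1/(1-\gamma)]$ and a normalized return $\rho(\pi)=(1-\gamma)v^\pi(x_0)$. Its occupancy measure is $\mu^\pi(x,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(x_k=x,a_k=a)$.

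**Definition 2.1 (Linear MDP).** The MDP is linear with feature map $\varphi$ if, for some vector $\omega\in\mathbb R^d$, some matrix $\Psi$, and every function $v$ on states,
$$
r(x,a)=\langle\varphi(x,a),\omega\rangle,\qquad \sum_{x'}p(x'|x,a)v(x')=\langle\varphi(x,a),\Psi v\rangle .
$$
We require $\|\omega\|_2\le\sqrt d$, $\|\Psi v\|_2\le\sqrt d\,\|v\|_\infty$ and $\|\varphi(x,a)\|_2\le R$, where $R\ge1$.

The *feature occupancy* of $\pi$ is $\lambda^\pi=\mathbb E_{\mu^\pi}[\varphi(x,a)]$. The definition of $\mu^\pi$ gives, for every $v$,
$$
\rho(\pi)=\langle\lambda^\pi,\omega\rangle,\qquad \mathbb E_{\mu^\pi}[v(x)]=(1-\gamma)v(x_0)+\gamma\langle\lambda^\pi,\Psi v\rangle. \tag{1}
$$
Let $v_{\theta,\pi}(x)=\sum_a\pi(a|x)\langle\varphi(x,a),\theta\rangle$ and $D=\sqrt d/(1-\gamma)$. The vector $\theta^\pi=\omega+\gamma\Psi v^\pi$ lies in $\mathbb B(D)$, and the Bellman equation says that $v_{\theta^\pi,\pi}=v^\pi$. We denote by $\sigma(w)$ the softmax policy whose action probabilities are proportional to $e^{\langle\varphi(x,a),w\rangle}$.

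The learner knows $\varphi$ and $\omega$ and receives transitions $(X_i,A_i,X_i')_{i=1}^n$. Given $(X_i,A_i)$ and all earlier transitions, $X_i'$ has law $p(\cdot|X_i,A_i)$. The state-action pairs are otherwise arbitrary, and may be chosen adaptively.

## 3 Feature-occupancy gradient ascent and its guarantee

With $\varphi_i=\varphi(X_i,A_i)$, define the covariance matrix, the ridge estimate of $\Psi$ and the empirical Bellman residual by
$$
\Lambda=\beta I+\frac1n\sum_{i=1}^n\varphi_i\varphi_i^{\mathsf T},\qquad
\widehat\Psi v=\frac1n\Lambda^{-1}\sum_{i=1}^n\varphi_i\,v(X_i'),\qquad
g(\theta,\pi)=\omega+\gamma\widehat\Psi v_{\theta,\pi}-\theta .
$$

> **Algorithm 1** (FOGAS; Neu and Okolo, 2024a). Start from $\lambda_1=w_1=0$. For $t=1,\dots,T$:
>
> 1. Set $\pi_t=\sigma(w_t)$.
> 2. Choose $\theta_t\in\arg\min_{\theta\in\mathbb B(D)}\{(1-\gamma)v_{\theta,\pi_t}(x_0)+\langle\lambda_t,g(\theta,\pi_t)\rangle\}$, and let $g_t=g(\theta_t,\pi_t)$.
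> 3. Set $w_{t+1}=w_t+\alpha\theta_t$ and $\lambda_{t+1}=(\lambda_t+\eta\Lambda g_t)/(1+\varrho\eta)$.
>
> Return $\pi_J$, with $J$ uniform on $\{1,\dots,T\}$.

The following is Theorem 3.1 of Neu and Okolo (2024a), with explicit constants.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $T\ge 2R^2n\log A/\log(1/\delta)$. Put*
$$
B=RD,\qquad L=\log\frac{2T}{\delta},\qquad \varepsilon=\frac1{1-\gamma}\sqrt{\frac{d^2L}{n}},
$$
*and run FOGAS with its original parameters, which in this notation are*
$$
\beta=\frac{R^2}{dT},\qquad \alpha=\frac1B\sqrt{\frac{2\log A}{T}},\qquad \varrho=\sqrt{320}\,\gamma\varepsilon,\qquad \eta=\frac1{B\sqrt{27dT}} .
$$
*With probability at least $1-\delta$, simultaneously for all policies $\pi^*$ and with $C=\|\lambda^{\pi^*}\|_{\Lambda^{-1}}$,*
$$
\mathbb E_J\bigl[\rho(\pi^*)-\rho(\pi_J)\bigr]\le(12C^2+7RC+4)\,\varepsilon
\le 16R\cdot\frac{C^2+1}{1-\gamma}\sqrt{\frac{d^2\log(2T/\delta)}{n}} .
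$$

The original statement has $\mathcal O(\cdot)$ in place of the factor $16R$. Displaying $R$ loses nothing, because Proposition 5.1 shows that the implied constant has to depend on it.

## 4 Analysis

The proof is organized around the *pessimistic return*
$$
\widehat\rho(\pi)=\min_{\theta\in\mathbb B(D)}\Bigl\{(1-\gamma)v_{\theta,\pi}(x_0)+\frac1{2\varrho}\|g(\theta,\pi)\|_\Lambda^2\Bigr\}.
$$
Write $v_t=v_{\theta_t,\pi_t}$, and note that $\|v_t\|_\infty\le B$. Applying $\langle\lambda,g\rangle\le\frac\varrho2\|\lambda\|_{\Lambda^{-1}}^2+\frac1{2\varrho}\|g\|_\Lambda^2$ inside the minimum that defines $\theta_t$ gives
$$
(1-\gamma)v_t(x_0)+\langle\lambda_t,g_t\rangle\le\widehat\rho(\pi_t)+\frac\varrho2\|\lambda_t\|^2_{\Lambda^{-1}}. \tag{2}
$$
On the other hand, $g(\theta^\pi,\pi)=\gamma(\widehat\Psi-\Psi)v^\pi$, so choosing $\theta=\theta^\pi$ in the definition of $\widehat\rho$ gives
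$$
\widehat\rho(\pi)\le\rho(\pi)+\frac{\gamma^2}{2\varrho}\bigl\|(\widehat\Psi-\Psi)v^\pi\bigr\|_\Lambda^2. \tag{3}
$$
It therefore suffices to show that the pessimistic returns of the iterates are large and that the regression errors are small. The next two lemmas do this, and both are proved in Appendix A.

### 4.1 Bounding the pessimistic return

**Lemma 4.1.** *For every data set and every policy $\pi^*$,*
$$
\rho(\pi^*)-\frac1T\sum_{t=1}^T\widehat\rho(\pi_t)\le(12C^2+2)\,\varepsilon+\frac\gamma T\sum_{t=1}^T\bigl\langle\lambda^{\pi^*},(\Psi-\widehat\Psi)v_t\bigr\rangle .
$$

The last term of (2) becomes part of a telescoping potential, which is why $\lambda_t$ does not appear in the statement.

### 4.2 Bounding the regression error

Let $\mathcal V$ be the set of functions $v=v_{\theta,\sigma(w)}$ with $\|\theta\|_2\le\sqrt d$, $\|w\|_2\le\alpha TD$ and $\|v\|_\infty\le1$.

**Lemma 4.2.** *With probability at least $1-\delta$, every $v\in\mathcal V$ satisfies $\|(\widehat\Psi-\Psi)v\|_\Lambda\le7\sqrt{dL/n}$.*

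Completing the square in the normal equations produces exactly the exponent controlled by Hoeffding's lemma. This reduces the claim to a scalar tail bound.

### 4.3 The proof of Theorem 3.1

Both $v_t/B$ and $(1-\gamma)v^{\pi_t}$ belong to $\mathcal V$. On the event of Lemma 4.2, which does not depend on $\pi^*$, we thus have for all $t$
$$
\|(\widehat\Psi-\Psi)v_t\|_\Lambda\le7R\varepsilon,\qquad \|(\widehat\Psi-\Psi)v^{\pi_t}\|_\Lambda\le7\varepsilon/\sqrt d .
$$
By the first bound and Cauchy–Schwarz, the last term in Lemma 4.1 is at most $7RC\varepsilon$. By the second bound and (3),
$$
\widehat\rho(\pi_t)-\rho(\pi_t)\le\frac{49\gamma^2\varepsilon^2}{2\varrho d}\le\frac{2\varepsilon}{d}.
$$
Averaging over $t$ and adding the result to Lemma 4.1 gives the first inequality of the theorem. The second follows from $2C\le C^2+1$ and $R\ge1$. ∎

## 5 Discussion

**Relation with previous work.** The algorithm and the theorem are due to Neu and Okolo (2024a), whose proof is the only earlier one we know. Comparing $\theta_t$ with $\theta^{\pi_t}$ is already part of their argument and of those of Gabbianelli et al. (2024) and Hong and Tewari (2024). They also use the shrinkage of $\lambda_t$ to cancel its squared norm, following Jacobsen and Cutkosky (2023) and Neu and Okolo (2024b).

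The function $\widehat\rho$ is a ridge version of the critic objective in the PSPI algorithm of Xie et al. (2021), and the identity that opens the proof of Lemma 4.1 is standard in that line of work. The two one-step estimates in that proof are the familiar ones for exponential weights (Cesa-Bianchi and Lugosi, 2006) and for composite gradient steps (Duchi et al., 2010). Lemma 4.2 follows the treatment of least squares with adaptive data by Russo and Van Roy (2013). Taking the bound uniformly over value functions goes back to Jin et al. (2020) and, for softmax policies, to Zanette et al. (2021).

Our contribution is to analyze FOGAS through $\widehat\rho$ and to combine these elementary steps into a complete proof. The linear programs, the duality gap, the separate regrets and the iterate-dependent estimation error are no longer needed. Neither are the self-normalized inequality of Abbasi-Yadkori et al. (2011), the determinant and trace estimates, or Pinsker's inequality. One discretization remains, in the form of a single grid.

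**Dependence on the feature norm.** Lemma B.2 of Neu and Okolo (2024a) has the prefactor $RD$, and the factor $R$ is omitted when that lemma is applied in their Appendix B.3. Their theorem should accordingly be read with $R$ treated as a constant. The next result, proved in Appendix B, shows that this reading is necessary. It plays no part in the proof of Theorem 3.1.

**Proposition 5.1.** *Theorem 3.1 becomes false if its bound is replaced by $KR^\kappa(C^2+1)\varepsilon$, for any absolute constants $K$ and $\kappa<1$.*

**Possible extensions.** Our proof has slack in the dimension. If $\varrho$ is divided by $\sqrt d$ and $\eta$ is multiplied by $\sqrt d$, the estimates in Section 4.3 and in (9) below give the bound $\bigl(7RC+(12C^2+4)/\sqrt d\bigr)\varepsilon$. This tuning still requires no knowledge of $C$. We do not settle whether the quadratic term can be removed altogether, a question raised by Neu and Okolo (2024a).

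# Appendix

## A Missing proofs of Section 4

Both proofs use the following two facts. First, the condition on $T$ and $2\log A\ge1$ give
$$
\beta d\le\frac Ln,\qquad \frac B{\sqrt T}\le B\sqrt{\frac{2\log A}T}\le\frac\varepsilon{\sqrt d}. \tag{4}
$$
Second, suppose that $\Lambda z=\frac1n\sum_i\varphi_i\tau_i+\beta b$ for scalars $\tau_i$ and a vector $b$. Writing $\|z\|_\Lambda^2=2\langle z,\Lambda z\rangle-\|z\|_\Lambda^2$ and completing squares gives
$$
\|z\|_\Lambda^2\le\frac1n\sum_i\Bigl(2\langle z,\varphi_i\rangle\tau_i-\langle z,\varphi_i\rangle^2\Bigr)+\beta\|b\|_2^2\le\frac1n\sum_i\tau_i^2+\beta\|b\|_2^2. \tag{5}
$$

### A.1 Proof of Lemma 4.1

In this proof, $\|\cdot\|$ stands for $\|\cdot\|_{\Lambda^{-1}}$ and $\mathbb E^*$ averages over $(x,a)\sim\mu^{\pi^*}$. Let $\lambda^*=\lambda^{\pi^*}$, $q_t(x,a)=\langle\varphi(x,a),\theta_t\rangle$ and $\mathrm{err}_t=\gamma\langle\lambda^*,(\Psi-\widehat\Psi)v_t\rangle$. By (1),
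$$
\rho(\pi^*)=(1-\gamma)v_t(x_0)+\langle\lambda^*,g_t\rangle+\mathbb E^*[q_t(x,a)-v_t(x)]+\mathrm{err}_t .
$$
Together with (2), this yields
$$
\rho(\pi^*)-\widehat\rho(\pi_t)-\mathrm{err}_t\le\mathbb E^*[q_t(x,a)-v_t(x)]+\langle\lambda^*-\lambda_t,g_t\rangle+\frac\varrho2\|\lambda_t\|^2. \tag{6}
$$
The policy update and Hoeffding's lemma give
$$
\log\frac{\pi_{t+1}(a|x)}{\pi_t(a|x)}=\alpha q_t(x,a)-\log\sum_{a'}\pi_t(a'|x)e^{\alpha q_t(x,a')}\ge\alpha\bigl(q_t(x,a)-v_t(x)\bigr)-\frac{\alpha^2B^2}2. \tag{7}
$$
The update of $\lambda_t$ reads $\lambda_t-\lambda^*+\eta\Lambda g_t=\lambda_{t+1}-\lambda^*+\varrho\eta\lambda_{t+1}$. Square both sides and use $2(\lambda_{t+1}-\lambda^*)^{\mathsf T}\Lambda^{-1}\lambda_{t+1}\ge\|\lambda_{t+1}\|^2-C^2$ to get
$$
\|\lambda_t-\lambda^*\|^2-2\eta\langle\lambda^*-\lambda_t,g_t\rangle+\eta^2\|g_t\|_\Lambda^2\ge\|\lambda_{t+1}-\lambda^*\|^2+\varrho\eta\bigl(\|\lambda_{t+1}\|^2-C^2\bigr). \tag{8}
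$$
Inequality (5) applies to $z=g_t$ with $b=\omega-\theta_t$ and $\tau_i=r(X_i,A_i)+\gamma v_t(X_i')-q_t(X_i,A_i)$. Here $|\tau_i|\le1+\gamma B+B\le2B$ and $\beta\|b\|_2^2\le4B^2/(dT)$, so $\|g_t\|_\Lambda^2\le8B^2$.

Now define the nonnegative potential
$$
W_t=\frac1\alpha\,\mathbb E^*\Bigl[\log\frac1{\pi_t(a|x)}\Bigr]+\frac1{2\eta}\|\lambda_t-\lambda^*\|^2+\frac\varrho2\|\lambda_t\|^2 .
$$
By (7) and (8), the right-hand side of (6) is at most $W_t-W_{t+1}+\alpha B^2/2+4\eta B^2+\varrho C^2/2$. Since $W_1=\alpha^{-1}\log A+C^2/(2\eta)$, its average over $t$ is at most
$$
\underbrace{\frac{\log A}{\alpha T}+\frac{\alpha B^2}2}_{\le\,\varepsilon/\sqrt d}
+\underbrace{4\eta B^2}_{\le\,\varepsilon/d}
+\Bigl(\underbrace{\frac1{2\eta T}}_{\le\,3\varepsilon}+\underbrace{\frac\varrho2}_{\le\,9\varepsilon}\Bigr)C^2\le(12C^2+2)\,\varepsilon, \tag{9}
$$
where we substituted the parameters and used (4). ∎

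### A.2 Proof of Lemma 4.2

For $y\in\mathbb R^d$ and $\|v\|_\infty\le1$, let
$$
\xi_i(v)=v(X_i')-\langle\varphi_i,\Psi v\rangle\in[-2,2],\qquad
F(y,v)=\sum_{i=1}^n\Bigl(\langle y,\varphi_i\rangle\xi_i(v)-\tfrac12\langle y,\varphi_i\rangle^2\Bigr).
$$
For fixed $(y,v)$, applying Hoeffding's lemma conditionally to $\langle y,\varphi_i\rangle v(X_i')$ for $i=n,\dots,1$ shows that
$$
\mathbb E\,e^{F(y,v)}\le1. \tag{10}
$$
The error $z=(\widehat\Psi-\Psi)v$ satisfies $\Lambda z=\frac1n\sum_i\varphi_i\xi_i(v)-\beta\Psi v$, so (5) gives
$$
\|z\|_\Lambda^2\le\frac2nF(z,v)+\beta d\le4+\beta d. \tag{11}
$$
If $d>n$, the lemma already follows from (4) and (11). Assume therefore that $d\le n$. We will bound $F$ uniformly using a grid.

*The range of the parameters.* Let $M=2T/\delta=e^L$. Since $\log(1/\delta)\le1/(2\delta)$, the condition on $T$ implies $2R^2n\log A\le M/4$. In particular, $d\le n\le R^2n\le M/4$ and $M\ge4$. For $v=v_{\theta,\sigma(w)}\in\mathcal V$ we have
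$$
R^2\|\theta\|_2^2\le R^2d,\qquad R^2\|w\|_2^2\le2T\log A,\qquad R^2\|z\|_2^2\le4dT+R^2d,
$$
where the last bound uses (11) and $\Lambda\succeq\beta I$. As $T\le M/2$, all three quantities are at most $M^2$. Hence $(z,\theta,w)$ lies in the deterministic set
$$
\mathcal Z=\bigl\{(y,\theta,w)\in\mathbb B(M/R)^3:\ \|v_{\theta,\sigma(w)}\|_\infty\le1\bigr\},
$$
and we regard $F$ as a function on $\mathcal Z$.

*The union bound.* Divide $[-M/R,M/R]^{3d}$ into $\lceil2M^5\rceil^{3d}\le M^{18d}$ cubes of side at most $1/(RM^4)$. In each cube that meets $\mathcal Z$, select one point of $\mathcal Z$. By (10) and Markov's inequality, $F\le19dL$ at all selected points, except with probability at most $M^{-d}\le\delta$.

*The rounding error.* Between two points of $\mathcal Z$ in the same cube, the inner product of any feature vector with $y$, $\theta$ or $w$ changes by at most $h=\sqrt d/M^4$. Along the segment from $w$ to $w'$, the derivative of $v_{\theta,\sigma(\cdot)}(x)$ is the covariance of $\langle\varphi(x,a),\theta\rangle$ and $\langle\varphi(x,a),w'-w\rangle$ under the current softmax policy. Its absolute value is at most $Mh$. Thus $v$ changes by at most $(M+1)h$ in each state, and each $\xi_i$ by at most twice that. It follows that $F$ changes by at most
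$$
n\bigl(2M(M+1)+2+M\bigr)h\le3nM^2h\le1 .
$$

With probability at least $1-\delta$, we therefore have $F\le19dL+1\le20dL$ throughout $\mathcal Z$. Then (4) and (11) give $\|z\|_\Lambda^2\le41dL/n$ for all $v\in\mathcal V$. ∎

## B Missing proofs of Section 5

### B.1 Proof of Proposition 5.1

The idea is that a large $R$ allows the value parameter to amplify sampling noise until the good action looks bad.

*The instance.* Take $d=4$, $A=2$, $\gamma=\delta=1/2$, $n=3m$, $R=5\sqrt m$ and $T=2R^2n=150m^2$. Then $D=4$ and $\varepsilon=\mathcal O(\sqrt{\log m/m})$, so $R^\kappa\varepsilon\to0$ as $m\to\infty$. There are three states $x_0,x_1,x_2$, with features
$$
\varphi(x_0,1)=Re_1,\quad\varphi(x_0,2)=Re_2,\quad\varphi(x_1,1)=\tfrac R2(e_1+e_3),\quad\varphi(x_1,2)=Re_3,\quad\varphi(x_2,\cdot)=Re_4 .
$$
Let $\omega=e_1/R$ and $\Psi v=\bigl(v(x_0),v(x_0),v(x_2),v(x_2)\bigr)/R$. Definition 2.1 holds, and the features span $\mathbb R^4$. The state $x_0$ is absorbing, and $\rho(\pi)=\pi(1|x_0)$.

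The data consist of $m$ independent transitions from each of $(x_0,2)$, $(x_1,1)$ and $(x_1,2)$. Each of these three feature vectors has $\Lambda^{-1}$-norm at most $\sqrt3$. An optimal policy has feature occupancy $2\varphi(x_1,1)-\varphi(x_1,2)$, so it satisfies $C^2\le27$.

Let $(1+\zeta)/2$ be the fraction of the transitions from $(x_1,1)$ that end in $x_2$. By the central limit theorem, $|\zeta|\ge1/(2\sqrt m)$ with probability greater than $0.6$ for large $m$. We work on this event.

*The pessimistic return.* Fix $\pi$, and put $u=\rho(\pi)$, $k=-2u-4/\zeta$ and
$$
\theta=\tfrac1R\,(-1-u,\ -u,\ k/2,\ k).
$$
Then $\|\theta\|_2\le2(2+8\sqrt m)/R\le D$, $v_{\theta,\pi}(x_0)=-2u$ and $v_{\theta,\pi}(x_2)=k$. The errors $\tau_i=r(X_i,A_i)+\gamma v_{\theta,\pi}(X_i')-\langle\varphi_i,\theta\rangle$ vanish at $(x_0,2)$ and $(x_1,2)$. At $(x_1,1)$ their average is $1+\zeta(k+2u)/4=0$.

Hence $\Lambda g(\theta,\pi)=\beta(\omega-\theta)$, and (4) and (5) give $\|g(\theta,\pi)\|_\Lambda^2\le B^2/T\le\varepsilon^2$. It follows that
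$$
\widehat\rho(\pi)\le-\rho(\pi)+\varepsilon\qquad\text{for every }\pi. \tag{12}
$$

*The output.* Apply Lemma 4.1 to the policy that always takes action 2. It has return $0$, feature occupancy $Re_2$ and $C^2\le3$. Since $\Lambda e_2=(\beta+R^2/3)e_2$,
$$
\bigl|\langle Re_2,(\Psi-\widehat\Psi)v_t\rangle\bigr|=\frac{\beta\,|v_t(x_0)|}{\beta+R^2/3}\le\frac BT\le\varepsilon .
$$
The lemma gives $-\frac1T\sum_t\widehat\rho(\pi_t)\le39\varepsilon$, and (12) then gives $\mathbb E_J[\rho(\pi_J)]\le40\varepsilon$.

With probability greater than $\delta$, the suboptimality against an optimal policy is therefore at least $1-40\varepsilon$, which tends to $1$. The proposed bound is at most $28KR^\kappa\varepsilon$, which tends to $0$. ∎
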